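# SHARP ROUND–BUDGET TRADEOFFS FOR ACTIVE FRAME SELECTION UNDER MONOTONE GAUSSIAN PRIORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Active frame selection spends a few rounds of observations searching a long video for salient frames. We determine, to leading order, how much these rounds can gain. We model the saliency of $F$ frames by a known unit-variance Gaussian process whose correlations are nonnegative and do not increase with temporal distance. The budget is $n=F^\gamma$ observations, for fixed $\gamma\in(0,1]$.

For every centered stationary kernel of this kind, an explicit variational formula gives the best expected saliency attainable in $R$ rounds, up to $o(\sqrt{\log F})$. A companion formula gives the smallest KL error in sampling from the softmax saliency distribution, up to $o(\log F)$. Two conclusions hold without stationarity and with arbitrary means, again up to $o(\sqrt{\log F})$ in saliency. First, noisy looks at single frames are as powerful as arbitrary noiseless linear measurements. Second, $R$ rounds with $n^{1-1/R}F^{1/R}$ looks match every fully sequential policy with $n$ measurements. This exponent is optimal for every fixed $R$ and $\gamma<1$.

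## 1 INTRODUCTION

A vision–language model can inspect only a small part of a long video. Sparse sampling misses evidence, and dense sampling is too expensive (Qu et al., 2025). QSTAR (Anonymous, 2027) responds by scoring a batch of frames, fitting a Gaussian process over the timeline, and resampling. It reports that two or three scoring rounds can outperform much slower sequential agents.

The accompanying theory bounds reconstruction error in terms of how densely the observed frames cover the timeline. It does not show that adaptive rounds improve on a single batch, or that a few rounds can replace sequential exploration. The underlying question is *what can be found with a given number of frames and rounds, and which temporal structure makes another round useful.*

We answer it for Gaussian saliency with monotone correlations, polynomial budgets and long timelines. This scaling is suggested by QSTAR's operating point on MLVU: it uses $32\approx F^{0.34}$ frames per round, with $F\approx 26{,}500$.

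The paper has three contributions. First, for centered stationary priors we find the leading-order optimal saliency and sampling error at every budget exponent and number of rounds. Single-scale kernels, including the RBF kernel used by QSTAR, gain nothing at this order from adaptivity. With $1/f$ correlations, $R$ rounds of $K$ frames find as much as inspecting $\min(K^R,F)$ independent frames.

Second, for every monotone prior, noisy single-frame looks match arbitrary exact linear measurements at leading order. In particular, pooling scores across frames gives no advantage.

Third, for every monotone prior, multiplying the budget by $(F/n)^{1/R}$ replaces unlimited adaptivity by $R$ rounds at leading order. No smaller power suffices for the whole class.

## 2 RELATED WORK

**Gaussian-process frame selection and optimization.** QSTAR and FORTE (Huang et al., 2026) use Gaussian processes to allocate a scoring budget. Batched Gaussian-process bandits have regret guarantees expressed through information gain (Desautels et al., 2012; Li & Scarlett, 2022). Grill et al. (2018) optimize Brownian motion sequentially. These results do not identify the optimal value for a given prior, budget and number of rounds.

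**Search in hierarchical random landscapes.** The closest mathematical work concerns the continuous random energy model, a Gaussian process on a tree. Bovier & Kurkova (2004) computed its maximum. Addario-Berry & Maillard (2018) found the value beyond which search needs exponentially many queries in the tree depth. Legrand & Maillard (2024) analyzed beam search of subexponential width, and Ho (2023) found the hardness threshold for sampling in KL divergence.

Constraint (2) below is the known constraint for the maximum. From Addario-Berry & Maillard we also borrow two ideas: estimating an internal node by averaging leaves, and charging a policy for each subtree that it exposes. Boosting a second-moment estimate by concentration goes back to Frieze (1990).

**Limited adaptivity.** Related questions arise for stochastic probing (Gupta et al., 2017), clique search in few rounds (Feige et al., 2020) and adaptive linear sensing (Arias-Castro et al., 2013).

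Our setting supplies neither a tree nor independent subtrees, and one measurement can involve every frame. The new ingredients are the round constraint (3), a rank bound that replaces independence, and a reduction of all monotone priors to approximate hierarchies.

## 3 METHODOLOGY

Frame $j\in\{1,\dots,F\}$ has saliency $X_j=\mu_j+\langle x_j,\xi\rangle$, where $\xi$ is a standard Gaussian vector and $\|x_j\|=1$. Write $C(i,j)=\langle x_i,x_j\rangle$. The prior is *monotone* if

$$0\le C(i,k)\le\min\{C(i,j),C(j,k)\}\qquad(i\le j\le k).\tag{1}$$

This is the ordering condition of Robinson (1951). It covers RBF and Matérn kernels, their mixtures and time warps, and nested scenes with known, irregular boundaries.

Fix $\gamma\in(0,1]$ and $R\in\{1,2,\dots,\infty\}$. A $(\gamma,R)$-policy makes at most $F^\gamma$ measurements in total, in at most $R$ rounds, and outputs a frame $\hat\jmath$. It knows the prior and may randomize. Each round's measurements are chosen from the results of earlier rounds.

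A *frame policy* observes chosen values $X_j$ with fresh $N(0,\nu)$ noise, where $\nu\ge0$ is fixed. A *linear policy* observes arbitrary linear combinations of the $X_j$ exactly. Let $\mathrm{OPT}^{\rm fr}(\gamma,R)\le\mathrm{OPT}^{\rm lin}(\gamma,R)$ be the respective suprema of $\mathbb E X_{\hat\jmath}$. Throughout, $L=\sqrt{2\log F}$.

### 3.1 Profiles and Schedules

A *profile* is a nondecreasing, left-continuous function $h:[0,1]\to[0,1]$ with $h(0)=0$. A stationary kernel $C(i,j)=\rho(|i-j|)$ has profile

$$h_\rho(q)=1-\log_F\ell(q),\qquad \ell(q)=\#\{0\le i<F:\rho(i)\ge q\}.$$

Thus the video has about $F^{h_\rho(q)}$ segments within which correlations are at least $q$.

A *schedule* consists of breakpoints $0=q_0\le\dots\le q_{R'}\le1$, with $1\le R'\le R$ finite, and a nondecreasing absolutely continuous function $S$. We require $S(0)=0$ and that $S$ be constant on $[q_{R'},1]$. The schedule is *feasible* if

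$$S(q)\le h(q)\qquad(0\le q\le1),\tag{2}$$

$$S(q)-S(q_{r-1})\le\gamma+h(q)-h(q_r)\qquad(1\le r\le R',\ q\ge q_r).\tag{3}$$

Informally, round $r$ resolves the variance between $q_{r-1}$ and $q_r$, and a fraction $F^{-S(q)}$ of segments passes the selection up to $q$. Constraint (2) says that such segments exist. Constraint (3) says that later selection is confined to descendants of the $F^\gamma$ segments examined in round $r$.

Put $g(S)=\int_0^1\sqrt{S'(q)}\,dq$. Taking suprema over feasible schedules, define

$$V_h(\gamma,R)=\sup g(S),\qquad \Phi_h^\beta(\gamma,R)=\sup\,[\,2\beta g(S)-S(1)\,].$$

### 3.2 Temporal Hierarchies

An *$\varepsilon$-hierarchy* is a set $T$ of frames with nested partitions at levels $0,\dots,m$, where $1\le m\le4/\varepsilon$, satisfying the following conditions.

- Level $0$ is $T$, and level $m$ consists of single frames.
- Every level-$(k-1)$ group splits into the same number $b_k\le F^\varepsilon$ of groups, consecutive in time.
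- There are numbers $0=Q_0\le\dots\le Q_m=1$ such that, for $k\ge1$, each frame's average correlation with its level-$k$ group is within $\varepsilon^6$ of $Q_k$.

Let $h_k=\log_F(b_1\cdots b_k)$. The hierarchy's profile is $h_T(q)=h_k$, where $k$ is the first index with $Q_k\ge q$.

For $t\in T$ and $k\ge1$, let $z_k(t)$ be the average of $x_u$ over its level-$k$ group. Set $z_0=0$, $y_k=z_k-z_{k-1}$ and $a_k=Q_k-Q_{k-1}$. Call level $k$ *thick* if $a_k\ge\varepsilon^4$, and *thin* otherwise. On thick levels define

$$G_k(t)=\langle y_k(t),\xi\rangle/\sqrt{a_k}.$$

This standardized contrast compares a segment's average centered saliency with that of its parent. The vectors $G(t)$ and $G_{\le l}(t)$ contain thick coordinates only.

### 3.3 Coarse-to-Fine Selection

The policy takes a hierarchy and a schedule feasible for $(h_T,\gamma',R)$.

**Step 1: Set targets.** Put $e_k=S(Q_k)-S(Q_{k-1})$ on thick levels and $e_k=0$ on thin levels. Let $S_l=\sum_{k\le l}e_k$. The target vector is $\theta=(L\sqrt{e_k})_{k\text{ thick}}$. Let $k_r$ be the first index with $Q_{k_r}\ge q_r$.

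**Step 2: Subsample the hierarchy.** Define

$$D_l=\min\Big\{S_m,\ h_l,\ \min_{1\le r\le R'}\big[\gamma'+S_{k_{r-1}}+(h_l-h_{k_r})_+\big]\Big\}.\tag{4}$$

Starting from the root, retain $\lceil F^{D_k-D_{k-1}}\rceil$ uniformly random children of each retained level-$(k-1)$ group.

**Step 3: Score and prune.** Initially the root survives. In round $r$, examine the retained descendants of the survivors down to level $k_r$, or down to level $m$ in the last round. Estimate each examined group's average of $X_u-\mu_u$ from $\lceil\log^3F\rceil$ independent uniform frames of that group.

A group at the round's deepest level $l$ survives if its estimated $G_{\le l}$ is within $c_1\sqrt\varepsilon L$ of $\theta_{\le l}$. Here $c_1$ is a large absolute constant.

**Step 4: Output.** Return a surviving frame. If none exists, or the budget would be exceeded, return any retained frame.

## 4 MAIN RESULTS

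All limits take $F\to\infty$ with $\gamma,R,\nu,\beta$ fixed. The error terms in Theorems 1, 2 and 3(a,b) are uniform over the stated priors.

**Theorem 1 (Optimal saliency).** *For centered stationary monotone priors, both $\mathrm{OPT}^{\rm fr}(\gamma,R)$ and $\mathrm{OPT}^{\rm lin}(\gamma,R)$ equal*

$$\big(V_{h_\rho}(\gamma,R)+o(1)\big)\sqrt{2\log F}.$$

For $\beta>0$, let $\pi_j^\star\propto\exp(\beta LX_j)$. Let $p_X$ be the conditional law of a policy's output given $X$.

**Theorem 2 (Optimal sampling error).** *For centered stationary monotone priors, and for either class of $(\gamma,R)$-policies,*

$$\inf\ \mathbb E\,D_{\rm KL}(p_X\|\pi^\star)=\big(\Phi^\beta_{h_\rho}(1,1)-\Phi^\beta_{h_\rho}(\gamma,R)+o(1)\big)\log F.$$

**Theorem 3 (The price of few rounds).** *Parts (a) and (b) hold for all monotone priors, with arbitrary means. In (b) and (c), $R$ is finite and $\gamma_R=\gamma+(1-\gamma)/R$.*

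*(a) $\mathrm{OPT}^{\rm fr}(\gamma,R)\ge\mathrm{OPT}^{\rm lin}(\gamma,R)-o(L)$.*

*(b) $\mathrm{OPT}^{\rm fr}(\gamma_R,R)\ge\mathrm{OPT}^{\rm lin}(\gamma,\infty)-o(L)$.*

*(c) If $\gamma<1$ and $0<\gamma'<\gamma_R$, there are $c>0$ and centered stationary monotone priors such that, for all large $F$,*

$$\mathrm{OPT}^{\rm lin}(\gamma',R)\le\mathrm{OPT}^{\rm fr}(\gamma,\infty)-cL.$$

**Effect of the kernel.** Constraints (2) and (3) give $S(1)\le\min(1,R\gamma)$, so $V_h\le\sqrt{\min(1,R\gamma)}$. Table 1 shows that $1/f$ correlations attain this ceiling, while a single length scale gives no leading-order benefit from extra rounds.

Table 1: Two kernel families, evaluated in Appendix B.

| Kernel | Limiting optimal saliency divided by $L$ | KL error is $o(\log F)$ exactly when |
|---|---|---|
| RBF or fixed Matérn, length $F^{1-\alpha}$, $0\le\alpha\le1$ | $\sqrt{\min(\alpha,\gamma)}$ | $\gamma\ge\min(\alpha,\beta^2)$ |
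| $1/f$, equation (9) with $a=0$ | $\sqrt{\min(1,R\gamma)}$ | $R\gamma\ge\min(1,\beta^2)$ |

## 5 CONCLUSION

For stationary monotone Gaussian saliency, the leading-order benefit of active selection is determined by how variance is distributed across time scales. For every monotone prior and polynomial budget, coarse-to-fine selection attains the leading-order optimum. Restricting it to $R$ rounds costs a budget factor of $(F/n)^{1/R}$ in the worst case.

## REFERENCES

L. Addario-Berry and P. Maillard. The algorithmic hardness threshold for continuous random energy models. arXiv:1810.05129, 2018.

Anonymous. Active visual perception and reasoning for long video understanding. Under review at *ICLR*, 2027.

E. Arias-Castro, E. Candès, and M. Davenport. On the fundamental limits of adaptive sensing. *IEEE Transactions on Information Theory*, 2013.

A. Bovier and I. Kurkova. Derrida's generalized random energy models 2: Models with continuous hierarchies. *Annales de l'IHP Probabilités et Statistiques*, 2004.

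T. Desautels, A. Krause, and J. Burdick. Parallelizing exploration-exploitation tradeoffs with Gaussian process bandit optimization. *ICML*, 2012.

U. Feige, D. Gamarnik, J. Neeman, M. Rácz, and P. Tetali. Finding cliques using few probes. *Random Structures & Algorithms*, 2020.

A. Frieze. On the independence number of random graphs. *Discrete Mathematics*, 1990.

J.-B. Grill, M. Valko, and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.

A. Gupta, V. Nagarajan, and S. Singla. Adaptivity gaps for stochastic probing: Submodular and XOS functions. *SODA*, 2017.

F.-H. Ho. Sampling from the Gibbs measure of the continuous random energy model and the hardness threshold. arXiv:2308.00857, 2023.

H. Huang, B. Xu, C. Xin, and Y. Li. FORTE: Adaptive scoring and exact keyframe selection for long-video question answering. arXiv:2610.00573, 2026.

A. Legrand and P. Maillard. Time-inhomogeneous N-particle branching Brownian motion and the continuous random energy model. arXiv:2402.04917, 2024.

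Z. Li and J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.

B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1991.

T. Qu, L. Tang, B. Peng, S. Yang, B. Yu, and J. Jia. Does your vision-language model get lost in the long video sampling dilemma? *ICCV*, 2025.

W. S. Robinson. A method for chronologically ordering archaeological deposits. *American Antiquity*, 1951.

## APPENDIX

Appendix A proves Theorems 1, 2 and 3(a,b). Appendix B evaluates the examples and proves Theorem 3(c). Appendix C states the limitations.

## A THEORETICAL ANALYSIS

Take $\varepsilon<1/100$ sufficiently small in terms of $\gamma$, and then take $F$ sufficiently large. Constants in $O(\cdot)$ are absolute. Factors $F^{o(1)}$, including constants depending on $\varepsilon$, are absorbed into $F^{O(\varepsilon)}$. The symbol $o_\varepsilon$ denotes a quantity that tends to zero with $\varepsilon$, at a rate depending only on $\gamma$ and $\beta$.

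**Lemma A.1 (Removing slack).** *If a schedule satisfies (2) and (3) with additive error $\tau$, there is a feasible schedule $\tilde S\le S$ with $g(\tilde S)\ge g(S)-\sqrt\tau-\tau/\gamma$.*

*Proof.* Keep the breakpoints and take $\tilde S=\frac{\gamma}{\gamma+\tau}(S-\tau)_+$. Truncation restores (2) and increases no increment. By Cauchy–Schwarz, it loses at most $\sqrt\tau$ in $g$. Scaling then restores (3) and loses at most $\tau/\gamma$. □

Consequently $V$ and $\Phi^\beta$ are continuous in $\gamma>0$ and in $h$ under the supremum norm, uniformly over profiles and $R$.

**Lemma A.2 (Compressing rounds).** *If $S$ is feasible for $(h,\gamma,\infty)$, then*

$$S(q)-S(q')\le\gamma+h(q)-h(q'+)\qquad(q'<q).\tag{5}$$

*For finite $R$, the same function is feasible for $(h,\gamma_R,R)$ with new breakpoints.*

*Proof.* Inequality (5) is trivial if $q'\ge q_{R'}$. Otherwise choose $r$ with $q_{r-1}\le q'<q_r$. For $q\ge q_r$, use (3) and $h(q_r)\ge h(q'+)$. For $q<q_r$, the increment is at most $\gamma$ by (3) at $q_r$.

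Set $\Delta=(1-\gamma)/R$, $\tilde q_0=0$ and $\tilde q_r=\sup\{q:h(q)\le\gamma+r\Delta\}$ for $r\ge1$. Then $\tilde q_R=1$, and left continuity gives $h(\tilde q_r)\le\gamma+r\Delta$.

For $r=1$, the new constraint (3) follows from (2). For $r\ge2$, it is trivial at $q=\tilde q_{r-1}$. At any larger $q\ge\tilde q_r$, use (5) and $h(\tilde q_{r-1}+)\ge\gamma+(r-1)\Delta$ to obtain

$$S(q)-S(\tilde q_{r-1})\le h(q)-(r-1)\Delta\le\gamma+\Delta+h(q)-h(\tilde q_r).\qquad\square$$

**Lemma A.3 (Rank bound).** *Let $w_i=x_{u_i}-x_{v_i}$, where the time intervals $[u_i,v_i]$ are disjoint. Every orthogonal projection $P$ satisfies $\sum_i\|Pw_i\|^2\le4\operatorname{rank}P$.*

*Proof.* By (1), each row of $C$ rises to $1$ and then falls, so its total variation is at most $2$. Hence $\sum_j|\langle w_i,w_j\rangle|\le4$. The Gram matrix, and therefore $\sum_iw_iw_i^\top$, has operator norm at most $4$. Take its trace against $P$. □

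**Gaussian estimates.** In a hierarchy, $|\langle z_k(t),z_l(t)\rangle-Q_k|\le\varepsilon^6$ for $k\le l$. Therefore

$$|\langle y_k(t),y_l(t)\rangle-a_k\mathbf 1\{k=l\}|\le4\varepsilon^6.$$

The covariance of $G(t)$ is thus entrywise within $4\varepsilon^2$ of the identity.

If a centered Gaussian vector $U$ has dimension at most $8/\varepsilon$ and covariance at most $(1+32\varepsilon)I$, diagonalization and Markov's inequality give

$$\mathbb E e^{(1-33\varepsilon)\|U\|^2/2}\le\varepsilon^{-4/\varepsilon},\qquad \Pr(\|U\|^2\ge uL^2)\le F^{-u+O(\varepsilon)}\quad(0\le u\le4).\tag{6}$$

With probability $1-O(mF^{-3})$, all $t,k$ satisfy $|\langle y_k(t),\xi\rangle|\le2L\|y_k(t)\|$. On this event, the thin levels contribute $O(\varepsilon L)$ in total to any frame.

**Proposition A.4 (Every policy follows a feasible schedule).** *Fix an $\varepsilon$-hierarchy $T$ and a linear $(\gamma,R)$-policy with final information $\mathcal F$. There are variables $Y_t$ with $\mathbb E[Y_t\mid\mathcal F]=\mathbb E[X_t-\mu_t\mid\mathcal F]$ and the following property. With probability at least $1-F^{-\varepsilon}$, each $t\in T$ has a schedule $S^t$, feasible for $(h_T,\gamma,R)$, such that*

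$$Y_t\le L\,(g(S^t)+o_\varepsilon),\qquad L^2S^t(1)\le\|G(t)\|^2.$$

*Proof.* Let $\mathcal F_r$ contain the policy's randomness and its results through round $r$. Let $P_r$ project onto the span of the vectors measured by then, with $P_0=0$ and final projection $P$. The projection $P_r$ is $\mathcal F_{r-1}$-measurable. Successive Gaussian conditioning shows that $(I-P_r)\xi$ has conditional law $N(0,I-P_r)$ given $\mathcal F_r$.

*Open groups.* A non-root group $v$ *opens* in the first round $r(v)$ in which

$$\|P_r(x_u-x_{u'})\|>\varepsilon^4\quad\text{for some }u,u'\in v.$$

Set $r(v)=\infty$ if this never happens, and declare the root open in round $1$. Ancestors open no later than descendants. By Lemma A.3, at most $4\varepsilon^{-8}F^\gamma$ groups ever open at each level.

Increment $y_k(t)$ is *exposed* when the level-$(k-1)$ group of $t$ opens. For $k\ge2$, it is an average of differences within that group. Before exposure, therefore, $\|P_ry_k(t)\|\le\varepsilon^4$. This also holds for $k=1$, since $P_0=0$.

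Let $p(t)$ be the last level ever exposed, and define

$$Y_t=\sum_{k\le p(t)}\langle y_k(t),\xi\rangle+\sum_{k>p(t)}\langle Py_k(t),\xi\rangle.$$

The conditional-mean identity holds because $p(t)$ is $\mathcal F$-measurable.

*Before exposure.* For fixed $y$ and $\lambda$, the process $\exp(\lambda\langle P_ry,\xi\rangle-\lambda^2\|P_ry\|^2/2)$ is a martingale. Apply its maximal inequality with $\lambda=\pm2L/\varepsilon^4$ and take a union bound. With probability $1-O(mF^{-3})$,

$$|\langle P_ry_k(t),\xi\rangle|\le2\varepsilon^4L\quad\text{whenever }y_k(t)\text{ is unexposed after round }r.\tag{7}$$

*At exposure.* Fix a level-$j$ group $v$ and a level-$l$ descendant. The event $\{r(v)=r\}$ belongs to $\mathcal F_{r-1}$. Conditional on $\mathcal F_{r-1}$, the vector

$$U=\big(\langle(I-P_{r-1})y_k,\xi\rangle/\sqrt{a_k}\big)_{k\le l,\ k\text{ thick}}$$

is centered Gaussian with covariance at most that of $G_{\le l}$.

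Each $v$ has $F^{h_l-h_j}$ such descendants, and $\sum_{v,r}\Pr(r(v)=r)\le4\varepsilon^{-8}F^\gamma$. By (6) and a union bound, with probability $1-F^{-2\varepsilon}$, all open groups and their descendants satisfy

$$\|U\|^2\le L^2\big(\gamma+h_l-h_j+O(\varepsilon)\big)\quad\text{at }r=r(v).\tag{8}$$

A union bound over all level-$l$ groups similarly gives $\|G_{\le l}(t)\|^2\le L^2(h_l+O(\varepsilon))$ for all $t,l$. Work on these events and the thin-level event.

*The schedule.* Fix $t$. Put $e_k=G_k(t)^2/L^2$ for thick $k\le p(t)$, and $e_k=0$ otherwise. Let $S$ interpolate $S(Q_l)=\sum_{k\le l}e_k$ linearly. Then

$$Y_t\le L\Big(\sum_k\sqrt{a_ke_k}+O(\varepsilon)\Big)=L(g(S)+O(\varepsilon)).$$

Also $L^2S(1)\le\|G(t)\|^2$, and (2) holds with error $O(\varepsilon)$.

Discard rounds that expose no increment of $t$. Each remaining round exposes an interval of levels $i<k\le i'$. Give it the breakpoint $Q_{i'}$.

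That round opens the level-$(i'-1)$ group, and all increments $k>i$ were previously unexposed. Combining (7), (8) and $h_{i'}-h_{i'-1}\le\varepsilon$ gives

$$\sum_{i<k\le l}e_k\le\gamma+h_l-h_{i'}+O(\varepsilon)\qquad(l\ge i').$$

For $q=Q_{i'}$, use $l=i'$. For $q>Q_{i'}$, use the first $l$ with $Q_l\ge q$, noting that $h_T(Q_{i'})\le h_{i'}$. This proves (3) with error $O(\varepsilon)$. The function $S$ is constant after the last breakpoint $Q_{p(t)}$, so Lemma A.1 completes the proof. □

Every term in $Y_t$ is a Gaussian of variance at most $4$ or a conditional expectation of one. Over any collection of at most $F$ frames, it follows that $\mathbb E\max_tY_t^2=O(\varepsilon^{-2}L^2)$. Events of probability $o(1)$ therefore contribute $o(L)$ to the expectations below.

**Proposition A.5 (Every feasible schedule is attainable).** *Let $T$ be an $\varepsilon$-hierarchy and let $S$ be feasible for $(h_T,\gamma,R)$. Some frame $(\gamma,R)$-policy satisfies*

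$$\mathbb E X_{\hat\jmath}\ge\min_{t\in T}\mu_t+L(g(S)-o_\varepsilon),\qquad \max_tp_X(t)\le2^mF^{S(1)}/|T|.$$

*Proof.* Put $\gamma'=\gamma-c_2\sqrt\varepsilon$, with $c_2$ a large absolute constant. By Lemma A.1, we may replace $S$ by a smaller schedule feasible for $\gamma'$, losing $o_\varepsilon$ in $g$. Run the policy of Section 3.3.

*The retained tree.* Cauchy–Schwarz gives $\sum_k\sqrt{a_ke_k}\ge g(S)-O(\varepsilon)$. Since $h_T(q_r)=h_{k_r}$, feasibility implies

$$S_l\le h_l,\qquad S_l-S_{k_{r-1}}\le\gamma'+(h_l-h_{k_r})_+.$$

Thus (4) satisfies $D_0=0$, $S_l\le D_l$, $D_m=S_m$ and $D_{k_r}-S_{k_{r-1}}\le\gamma'$. The last bound persists when the final round extends to level $m$, because $S_m=S_{k_{R'}}$.

Also $0\le D_l-D_{l-1}\le h_l-h_{l-1}\le\varepsilon$, so Step 2 is possible. The number $N_l$ of retained level-$l$ groups lies between $F^{D_l}$ and $2^mF^{D_l}$. Each frame is retained with probability $N_m/|T|$, independently of $X$. This proves the bound on $p_X$. Now fix the retained tree.

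*A frame near the target.* Let $Z$ count retained frames with $\|G(t)-\theta\|\le1$. Since $\|\theta\|^2=L^2S_m$, the Gaussian density formula gives

$$\mathbb EZ\ge N_mF^{-S_m-O(\varepsilon)}.$$

Fix $t$. Call a group *flat* if every function $u\mapsto\langle z_i(t),x_u\rangle$ varies by at most $\varepsilon^6$ on it. Each such function has total variation at most $2$. Hence at most $2m\varepsilon^{-6}$ groups per level are not flat.

For another retained frame $t'$, possibly equal to $t$, let $k\ge1$ be the first level at which its group is flat. Such a level exists because singletons are flat. At most $2m\varepsilon^{-6}N_m/N_{k-1}$ frames have a given value of $k$.

For $j>k$, flatness gives $|\langle y_i(t),y_j(t')\rangle|\le2\varepsilon^6$ for every $i$. Therefore (6) applies to the joint vector $(G(t),G_{>k}(t'))$. The probability that both frames are counted is at most $F^{-2S_m+S_k+O(\varepsilon)}$.

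Since $N_{k-1}\ge F^{S_k-\varepsilon}$, summing over pairs yields $\mathbb EZ^2\le F^{O(\varepsilon)}(\mathbb EZ)^2$. Thus $\Pr(Z>0)\ge F^{-O(\varepsilon)}$.

For any measurable set $A$ of positive Gaussian measure, the inequality of Maurey (1991) gives

$$\Pr(\operatorname{dist}(\xi,A)>u)\le e^{-u^2/4}/\Pr(\xi\in A).$$

Apply it to $A=\{Z>0\}$. Each map $\xi\mapsto G(t)$ is $2$-Lipschitz. If $c_1$ is large enough, then with probability $1-o(1)$ some retained frame satisfies $\|G(t)-\theta\|\le c_1\sqrt\varepsilon L/2$.

*Estimation and budget.* Imagine drawing estimates for every group in advance, while paying only for those read. With probability $1-o(1)$, all $|X_u-\mu_u|\le2L$. Hoeffding's inequality and the Gaussian noise tail then show that all group estimates have error at most $1$, with probability $1-o(1)$.

The estimated contrasts consequently have error $o(L)$. The frame just found passes every test, and every survivor at level $l$ satisfies

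$$\|G_{\le l}-\theta_{\le l}\|\le2c_1\sqrt\varepsilon L.$$

By (6), a given group meets this condition with probability at most $F^{-S_l+O(\sqrt\varepsilon)}$. Apply this at $l=k_{r-1}$ and use $D_{k_r}-S_{k_{r-1}}\le\gamma'$. Examining the round-$r$ descendants of all such groups costs at most $F^{\gamma'+O(\sqrt\varepsilon)}$ looks in expectation.

At most $m$ rounds are nonempty. For large $c_2$, Markov's inequality shows that the budget suffices with probability $1-o(1)$.

*Value.* Since $\sum_ka_k=1$, Cauchy–Schwarz and the thin-level bound give, for every surviving frame,

$$X_t-\mu_t\ge L\Big(\sum_k\sqrt{a_ke_k}-O(\sqrt\varepsilon)\Big).$$

The output always lies in $T$, so the failure event costs $o(L)$ in expectation. □

**Proof of Theorem 1.** Put $\delta=\varepsilon^6$. Call a power of two $w\le F$ *stable* if

$$\rho(\lfloor\delta w/8\rfloor)-\rho(w-1)\le\delta/2.$$

In a window of stable length $w$, every frame's average correlation is within $\delta$ of $\rho(w-1)$. Each drop $\rho(i)-\rho(i+1)$ contributes to the displayed difference for at most $1+\log_2(8/\delta)$ powers of two. The number of unstable powers is therefore bounded in terms of $\varepsilon$ alone.

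Let $n_0$ be the largest power of two at most $F$. For large $F$, choose stable lengths $n_1>\dots>n_m=1$ with $n_{k-1}/n_k\le F^\varepsilon$. We can make every ratio except the last at least $F^{\varepsilon/2}$, so $m\le4/\varepsilon$.

The first $n_0$ frames form an $\varepsilon$-hierarchy with $Q_k=\rho(n_k-1)$ for $k\ge1$. So do the last $n_0$ frames, and these two hierarchies cover the video.

If $Q_{k-1}<q\le Q_k$, then $n_k\le\ell(q)\le2n_{k-1}$. Hence $\|h_T-h_\rho\|_\infty\le2\varepsilon$. Assign each frame to one hierarchy. Proposition A.4 gives the upper bound, and Proposition A.5 gives the lower bound. Apply Lemma A.1, let $F\to\infty$, and then let $\varepsilon\to0$. □

**Proof of Theorem 2.** With $H$ denoting Shannon entropy, put $J=\beta L\,\mathbb EX_{\hat\jmath}+\mathbb EH(p_X)$. Then

$$\mathbb E D_{\rm KL}(p_X\|\pi^\star)=\mathbb E\log\sum_je^{\beta LX_j}-J.$$

Use the two hierarchies above. Proposition A.5 gives a frame policy with $J\ge(1+\Phi^\beta_{h_\rho}(\gamma,R)-o_\varepsilon)\log F$.

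Conversely, set $\omega_t=\exp((1-33\varepsilon)\|G(t)\|^2/2)$, which is a function of $X$. The inequality $H(p)\le\log\sum_t\omega_t-\sum_tp_t\log\omega_t$, Jensen's inequality and (6) give

$$J\le(1+o(1))\log F+\mathbb E\big[\beta LY_{\hat\jmath}-\log\omega_{\hat\jmath}\big].$$

By Proposition A.4, this is at most $(1+\Phi^\beta_{h_\rho}(\gamma,R)+o_\varepsilon)\log F$ for every linear policy.

A linear $(1,1)$-policy can read all frames and sample exactly from $\pi^\star$. Thus the optimal $J$ at $(1,1)$ equals the expected log-partition function. Subtraction proves the theorem. □

To remove stationarity, we combine (1) with standard dyadic pigeonholing.

**Lemma A.6 (Decomposing a timeline).** *Under (1), every set of frames can be partitioned into at most $(\log F)^{c(\varepsilon)}$ $\varepsilon$-hierarchies.*

*Proof.* Let $N=\lceil\varepsilon^{-6}\rceil$ and $B=4(1+\log_2F)^N$. We prove the following claim by downward induction on $i$.

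Suppose all pairs in a nonempty set $U$ have correlation at least $(i-1)/N$. Then at least $|U|/B^{N-i+1}$ of its frames form the leaves of a time-ordered tree with levels $i,\dots,N$. Each level has a common branching number that is a power of two. Leaves first separated at level $j$ have correlation in $[(j-1)/N,j/N]$.

For $i=N$, keep the largest possible power of two many frames.

For $i<N$, cut $U$ from left to right into maximal runs whose frames have correlation at least $i/N$ with the run's first frame. By (1), all pairs within a run have correlation at least $i/N$. Frames in nonadjacent runs enclose the first frames of two consecutive runs, so their correlation is below $i/N$.

Keep the odd or even runs, whichever contain more frames, and apply induction within each. There are at most $(1+\log_2F)^N$ possible branching sequences. Keep the sequence accounting for the most leaves, and round its number of runs down to a power of two. The additional loss is at most a factor $B$, proving the claim.

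Apply the claim with $i=1$, and number the leaves in time order by binary strings. Correlations are then within $1/N$ of a nondecreasing $[0,1]$-valued function of common-prefix length, equal to $1$ at full length.

Form groups by extending prefixes $\lfloor\varepsilon\log_2F\rfloor$ digits at a time, with a shorter last step if needed. Averaging that function over a frame's group gives a number $Q_k$ independent of the frame and nondecreasing in $k$. This is an $\varepsilon$-hierarchy. A single frame is one with $m=b_1=1$.

Remove the hierarchy and repeat. Each step removes at least a $B^{-N}$ fraction of the remainder, so at most $1+B^N\log F$ steps are needed. □

**Proof of Theorem 3(a,b).** Let $\bar\mu=\max_j\mu_j$. With probability $1-o(1)$, every frame with $\mu_j<\bar\mu-2L$ has $X_j\le\bar\mu$. For these frames set $Y_j=X_j-\mu_j$.

Divide the other frames into $O(L)$ bins, each with means in an interval of length $1$. Apply Lemma A.6 to each bin. This gives polylogarithmically many hierarchies, independent of $\gamma$ and $R$. Define

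$$M(\gamma,R)=\max_T\Big[\min_{t\in T}\mu_t+L\,V_{h_T}(\gamma,R)\Big]\ge\bar\mu-1.$$

Proposition A.4 holds for all these hierarchies simultaneously with probability $1-o(1)$. Together with Proposition A.5, it yields

$$M(\gamma,R)-o_\varepsilon L\le\mathrm{OPT}^{\rm fr}(\gamma,R)\le\mathrm{OPT}^{\rm lin}(\gamma,R)\le M(\gamma,R)+o_\varepsilon L.$$

This proves (a). Lemma A.2 gives $M(\gamma_R,R)\ge M(\gamma,\infty)$, which proves (b). □

## B EXAMPLES AND SHARPNESS

**A single scale.** Let $\rho(i)=\kappa(i/F^{1-\alpha})$, where $\kappa$ is a fixed nonincreasing correlation function, continuous at zero and vanishing at infinity. For fixed $\tau>0$, we have $h_\rho=\alpha+o(1)$ uniformly on $[\tau,1-\tau]$.

By (2) and (5), the increment $e$ of a feasible schedule on this interval is at most $\min(\alpha,\gamma)+o(1)$. Moreover, $g(S)\le\sqrt e+2\sqrt\tau$ and $S(1)\ge e$. Conversely, a one-round schedule that rises linearly on this interval attains any such increment, up to $o(1)$.

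Letting $\tau\to0$ gives the limits $V=\sqrt{e_*}$ and $\Phi^\beta=\max_{0\le e\le e_*}(2\beta\sqrt e-e)$, where $e_*=\min(\alpha,\gamma)$. The expression being maximized increases strictly up to $e=\beta^2$. This proves the first row of Table 1.

**Many scales.** For $0\le a<1$, define

$$\rho_a(i)=a\mathbf 1\{i=0\}+\int_0^{1-a}(1-iF^{-u})_+\,du.\tag{9}$$

This mixture of white noise and triangular kernels is a monotone correlation function. For $i\ge1$, its value lies between $(1-a-\log_Fi)_+-1/\log F$ and $(1-a-\log_Fi)_+$. Its profile therefore converges uniformly to

$$h(q)=\min(1,a+q)\quad(q>0),\qquad h(0)=0.$$

For $a=0$ and finite $R$, the schedule $S(q)=eq$, $q_r=r/R$ is feasible whenever $e\le\min(1,R\gamma)$. It attains the bound $g(S)\le\sqrt{S(1)}$. For $R=\infty$, use any finite number of rounds at least $1/\gamma$. This proves the second row of Table 1.

**Proof of Theorem 3(c).** Take $a=\gamma$ in (9), and use its limiting profile $h$. Since $0\le h(q)-q\le\gamma$, the function $S(q)=q$ satisfies (3) with error at most the spacing of its breakpoints. Lemma A.1 gives $V_h(\gamma,\infty)=1$.

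Suppose a schedule feasible for $(h,\gamma',R)$ has $g(S)\ge1-\tau$. Because $S(1)\le1$,

$$\int_0^1(\sqrt{S'}-1)^2\le2\tau,\qquad\text{so}\qquad \sup_q|S(q)-q|\le\tau':=2\sqrt{2\tau}.$$

Choose $\tau$ small enough that $2\tau'<\gamma$ and $\gamma'':=\max(\gamma,\gamma'+2\tau')<\gamma_R$. Constraint (3) at $q=1$ gives

$$h(q_r)\le\gamma''+q_{r-1}.$$

Since $\gamma+R(\gamma''-\gamma)<1$, induction gives $q_r\le r(\gamma''-\gamma)<1-\gamma$ for every $r\le R'$.

Thus $S$ is constant on $[1-\gamma,1]$. This contradicts $\sup_q|S(q)-q|<\gamma/2$. Hence $V_h(\gamma',R)\le1-\tau$, and Theorem 1 with Lemma A.1 completes the proof. □

## C LIMITATIONS

First, the results are asymptotic and concern polynomial budgets. The errors need not be small at current video lengths. Adaptivity may also give lower-order gains, such as locating a single smooth peak precisely.

Second, the prior is known, and scores have no bias from the other frames in a call. The objectives are frame saliency and the law of a sampled frame. We make no claim about question-answering accuracy or the optimality of QSTAR's own update.

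Third, condition (1) excludes recurring scenes that correlate more strongly at long distances than at short ones. We do not know whether Theorem 3(b) extends, with linear policies on both sides, to arbitrary Gaussian priors.
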